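# Learning from Multiple Sources with Optimal Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a target model can be learned from sources of nearby data when the hypothesis class only approximates the target. For losses obeying an $\alpha$-triangle inequality, Crammer, Kearns and Wortman bound the error by $\alpha^2\eta+(\alpha+\alpha^2)\varepsilon$ plus an estimation term, where $\eta$ is the approximation error and $\varepsilon$ is the average disparity of the sources. For every bounded loss on finitely many labels, we replace this expression by the exact limiting minimax error, which is symmetric in $\eta$ and $\varepsilon$. For symmetric losses it is at most $\alpha\max\{\eta,\varepsilon\}+2\alpha^2\min\{\eta,\varepsilon\}$, and no smaller bound follows from $\alpha$ alone. For classification with any number of classes, it equals $\frac12\big(\eta+\varepsilon+\sqrt{\eta^2+6\eta\varepsilon+\varepsilon^2}\big)$ whenever this quantity is at most $1/2$. We also treat regression, and show how to attain these values without knowing $\eta$.

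**Keywords:** error bounds, multi-task learning, minimax error, randomized hypotheses

## 1. Introduction

We study the smallest error that can be guaranteed when a model is learned mostly from the data of other, similar models. Suppose, for illustration, that we wish to predict which patients a particular physician will refer to a specialist. We have only a few of her decisions, but many made by colleagues who usually agree with her. Two kinds of error persist however much of their data we gather: the colleagues sometimes disagree with her, and no rule in our hypothesis class describes her exactly. We ask how these two errors combine.

Crammer et al. (2008) formalized this problem with $K$ sources of data. Source $j$ supplies $n_j$ examples and lies within disparity $\varepsilon_j$ of the target $f$. Let $\eta$ be the approximation error of the hypothesis class, and let $n_{1:k}$ and $\bar\varepsilon_k$ be the total size and average disparity of the $k$ nearest sources. Their main theorem assumes an $\alpha$-triangle inequality and a uniform convergence bound $\beta$. It states that with probability $1-\delta$, the empirical loss minimizer on these sources satisfies

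$$e(f,\hat h_k)\le \alpha^2\eta+(\alpha+\alpha^2)\bar\varepsilon_k+2\alpha\beta(n_{1:k},\delta/2K). \tag{1}$$

Our main result identifies every bound of this form that can be achieved. Leading terms $a\eta+b\bar\varepsilon_k+c$ are achievable if and only if the loss obeys an inequality about three random labels, two of which are independent. Solving this inequality gives the following values, each with a matching lower bound.

| Loss | Leading terms of (1) | Minimax value |
|---|---|---|
| Worst symmetric loss with an $\alpha$-triangle inequality | $\alpha^2\eta+(\alpha+\alpha^2)\varepsilon$ | $\alpha\max\{\eta,\varepsilon\}+2\alpha^2\min\{\eta,\varepsilon\}$ |
| 0/1 loss (any number of classes), absolute loss | $\eta+2\varepsilon$ | $\frac12\big(\eta+\varepsilon+\sqrt{\eta^2+6\eta\varepsilon+\varepsilon^2}\big)$ |
| Squared loss | $4\eta+6\varepsilon$ | $\eta+\varepsilon$ |

The lower bounds require that $\eta$ and $\varepsilon$ not be too large for the range of the loss. We work with supervised learning under a common input distribution, and our estimation term uses the growth function or Rademacher complexity in place of an abstract $\beta$. This covers each application of (1) given by Crammer et al. Our learner outputs a randomized model outside the hypothesis class, and we make no claim about its running time.

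The closest recent work is that of Blanc (2026), who studies binary classification with a target that lies in the class. He shows that under label corruption of rate $\varepsilon$, randomized hypotheses achieve error $\varepsilon$, where deterministic ones can be forced to $2\varepsilon$ (Bshouty et al., 2002). Klivans et al. (2026) give efficient algorithms for a related contamination model. Applying Blanc's theorem to the best hypothesis and then using the triangle inequality gives $2\eta+\varepsilon$. Together with (1), this makes $\eta+\varepsilon+\min\{\eta,\varepsilon\}$ the best earlier value we know for classification. Ours is strictly smaller whenever both errors are positive. At $\eta=\varepsilon$, it lowers $3\eta$ to $(1+\sqrt2)\eta$.

We take from Blanc the plan of encoding the desired guarantee in a surrogate loss and applying the minimax theorem. Our inequality is similar in spirit to the barycenter inequalities of Naor and Oleszkiewicz (2019) for independent random vectors. Other extensions of the multiple source model concern differing input distributions (Ben-David et al., 2010), or rates and adaptivity when the sources share an optimal classifier (Hanneke and Kpotufe, 2022).

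Section 2 fixes the model. Section 3 gives the general upper bound, and Section 4 shows that it is optimal. Sections 5, 6 and 7 evaluate it for approximate triangle inequalities, classification and regression. Section 8 explains how to choose the coefficients from data.

## 2. Learning Models

Let $P$ be an unknown distribution on an input set $\mathcal X$, and let $\mathcal Y$ be a finite set of labels. The loss for predicting $y$ when the true label is $t$ is $\ell(t,y)\in[0,1]$, with $\ell(t,t)=0$. Our upper bounds have no explicit dependence on $|\mathcal Y|$, so real labels can be handled by rounding (Section 7).

A *model* maps $\mathcal X$ to $\mathcal Y$. A *randomized model* maps $\mathcal X$ to the set $\Delta(\mathcal Y)$ of distributions on $\mathcal Y$. We write

$$\ell(t,q)=\sum_y q_y\,\ell(t,y)\quad\text{for }q\in\Delta(\mathcal Y),\qquad e(f,g)=\mathrm E_{x\sim P}\,\ell(f(x),g(x)).$$

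There are $K$ independent samples. Sample $j$ consists of $n_j$ independent examples $\langle x,f_j(x)\rangle$ with $x\sim P$. The target is $f=f_1$. The models $f_j$ are arbitrary, except that $e(f,f_j)\le\varepsilon_j$ for given numbers $\varepsilon_1\le\dots\le\varepsilon_K\le1$. For a class $\mathcal H$ of models, put

$$\eta=\inf_{h\in\mathcal H}e(f,h),\qquad n_{1:k}=\sum_{j\le k}n_j,\qquad \bar\varepsilon_k=\sum_{j\le k}\frac{n_j}{n_{1:k}}\varepsilon_j .$$

We allow $n_1=0$, and consider only those $k$ with $n_{1:k}\ge1$.

For $\mathbf x=(x_1,\dots,x_m)$, let $\mathcal H_{|\mathbf x}\subseteq\mathcal Y^m$ be the set of labelings of $\mathbf x$ by members of $\mathcal H$. Our learner depends on the inputs only through such finite sets. We assume that they depend measurably on $\mathbf x$, as they do for countable $\mathcal H$.

## 3. General Theory for Randomized Models

The general bound has two ingredients: an inequality for the loss and a measure of complexity for the class. For a random label $T$, let

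$$\rho(T)=\min_{y\in\mathcal Y}\mathrm E\,\ell(T,y)$$

be the loss of the best constant guess.

**Definition 1** *A **test triple** is a random element $(T,U,V)$ of $\mathcal Y^3$ in which $U$ and $V$ are independent. For $a,b,c\ge0$, the **$(a,b,c)$-decoupled triangle inequality** holds if every test triple satisfies*

$$\rho(T)\le a\,\mathrm E\,\ell(T,U)+b\,\mathrm E\,\ell(T,V)+c .$$

*In this case we call $(a,b,c)$ **valid**. We define*

$$\Phi_\ell(\eta,\varepsilon)=\inf\{a\eta+b\varepsilon+c:\ (a,b,c)\text{ is valid}\}.$$

One should think of $T$, $U$ and $V$ as the labels given to a new input by the target, the best hypothesis and a source. Independence describes a learner for whom further source labels reveal nothing about the best hypothesis. Since $U$ and $V$ play the same role in the definition, $\Phi_\ell(\eta,\varepsilon)=\Phi_\ell(\varepsilon,\eta)$.

**Definition 2** *The **complexity** of $\mathcal H$ on $\mathbf x=(x_1,\dots,x_m)$ is*

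$$C(\mathbf x)=\sqrt{\frac{2\ln|\mathcal H_{|\mathbf x}|}{m}}.$$

*If $\mathcal Y\subset\mathbb R$ and $\ell$ is $L$-Lipschitz in its second argument, we instead let $C(\mathbf x)$ be the smaller of this number and $L\hat R_m(\mathcal H)$. Here $\hat R_m(\mathcal H)=\mathrm E\sup_{h}\big|\frac2m\sum_i\sigma_ih(x_i)\big|$ is the empirical Rademacher complexity, and the $\sigma_i$ are independent uniform signs.*

The complexity does not depend on the order of the inputs. Moreover, $mC(x_1,\dots,x_m)$ cannot decrease when an input is appended. For the Rademacher term, this follows from Jensen's inequality.

**Theorem 3** *Let $(a,b,c)$ be valid, and let $C_k$ be the complexity of $\mathcal H$ on the inputs of the first $k$ samples. There is a learner that, given these $k$ samples and $(a,b,c)$, outputs a randomized model $\hat g_k$ with the following property. For any $0<\delta<1$, with probability at least $1-\delta$, for all $k$,*

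$$e(f,\hat g_k)\le a\eta+b\bar\varepsilon_k+c+2aC_k+2(1+a+b)\sqrt{\frac{\ln(3K/\delta)}{n_{1:k}}}.$$

*A different valid triple may be fixed in advance for each $k$.*

As with (1), adding sources raises the disparity term and typically lowers the estimation terms, so the bound can be minimized over $k$. There is now a second choice to make, since the learner can accept a larger coefficient on one of $\eta$ and $\bar\varepsilon_k$ in return for a smaller coefficient on the other. The infimum of the first three terms over this choice is $\Phi_\ell(\eta,\bar\varepsilon_k)$.

The proof rests on a rule that predicts hidden labels $t_i$ in sequence while observing only other labels $y_i$. The rule is constructed in Appendix A.

**Lemma 4** *Let $(a,b,c)$ be valid and $\mathbf x\in\mathcal X^m$. There is a rule choosing $q_i\in\Delta(\mathcal Y)$ as a function of $\mathcal H_{|\mathbf x}$ and $y_1,\dots,y_{i-1}$ such that, for all $y,t\in\mathcal Y^m$ and all $h\in\mathcal H$,*

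$$\frac1m\sum_{i=1}^m\big[\ell(t_i,q_i)-a\ell(t_i,h(x_i))-b\ell(t_i,y_i)\big]\le c+aC(\mathbf x).$$

We turn this rule into a batch learner by the suffix averaging method of Aden-Ali et al. (2023); see also Dughmi et al. (2025). We use the Hoeffding–Azuma inequality: if each of $r$ martingale differences lies, given the past, in an interval of length $w$, then their average exceeds $w\gamma$ with probability at most $e^{-2r\gamma^2}$.

**Proof:** (Theorem 3) We first define a leave-one-out predictor. Given examples $z_1,\dots,z_{m-1}$ and a new input $x$, order the $m$ inputs and run the rule of Lemma 4 on the known labels until the new input is reached. Let $g(x;z_1,\dots,z_{m-1})$ be the prediction made there, averaged over all $m!$ orders. This is symmetric in $z_1,\dots,z_{m-1}$.

Fix $h\in\mathcal H$ and put

$$\xi(\langle x,y\rangle)=a\ell(f(x),h(x))+b\ell(f(x),y)\in[0,a+b].$$

Take any examples $z_i=\langle x_i,y_i\rangle$, $i\le m$, and let $z_{-i}$ be this list with $z_i$ removed. The rule never looks at the current label or a later one. Averaging Lemma 4 over all orders, with $t_i=f(x_i)$, therefore gives

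$$\frac1m\sum_{i=1}^m\big[\ell(f(x_i),g(x_i;z_{-i}))-\xi(z_i)\big]\le c+aC(x_1,\dots,x_m). \tag{2}$$

Now fix $k$. Write $n=n_{1:k}$, $r=\lceil n/2\rceil$ and $\gamma=\sqrt{\ln(3K/\delta)/n}$, so that $e^{-2r\gamma^2}\le\delta/(3K)$. The learner shuffles the $n$ examples uniformly to obtain $Z_1,\dots,Z_n$. Equivalently, $Z_m=\langle X_m,f_{J_m}(X_m)\rangle$, where $(J_m)$ is a uniform arrangement of the source indices and the $X_m$ are i.i.d. and independent of $(J_m)$. The sequence $(Z_m)$ is exchangeable. The output is

$$\hat g_k=\frac1r\sum_{m=n-r+1}^n g_m,\qquad g_m=g(\,\cdot\,;Z_1,\dots,Z_{m-1}).$$

All sums and products over $m$ below have this range. We prove three inequalities, each failing with probability at most $\delta/(3K)$.

First, $X_m$ is independent of $Z_1,\dots,Z_{m-1}$, so Hoeffding–Azuma gives

$$e(f,\hat g_k)\le\frac1r\sum_m\ell(f(X_m),g_m(X_m))+\gamma. \tag{3}$$

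Second, let $D_m=\ell(f(X_m),g_m(X_m))-\xi(Z_m)\in[-a-b,1]$. Let $\mathcal E_m$ be the $\sigma$-field of events determined by $Z_1,\dots,Z_n$ that are invariant under permutations of the first $m$ examples. These fields decrease with $m$, and $D_m$ is $\mathcal E_{m-1}$-measurable. By exchangeability, $\mathrm E[D_m\mid\mathcal E_m]$ is the left side of (2) evaluated at $Z_1,\dots,Z_m$. Since $m>n/2$, it is at most $c+a(n/m)C_k\le c+2aC_k$. Hoeffding–Azuma, applied with $m$ decreasing, gives

$$\frac1r\sum_mD_m\le c+2aC_k+(1+a+b)\gamma. \tag{4}$$

Third, for $s>0$ let $\mu_j=\mathrm E_{x\sim P}\,e^{s\xi(\langle x,f_j(x)\rangle)}$. Maclaurin's inequality says that the expected product of $r$ nonnegative numbers sampled without replacement from a list is at most the $r$th power of the mean of the list. Hence

$$\mathrm E\,e^{s\sum_m\xi(Z_m)}=\mathrm E\prod_m\mu_{J_m}\le\Big(\sum_{j\le k}\frac{n_j}{n}\mu_j\Big)^r .$$

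The right side is the moment generating function of a sum of $r$ i.i.d. variables in $[0,a+b]$ with mean at most $a\,e(f,h)+b\bar\varepsilon_k$. The exponential bound of Hoeffding (1963) thus gives

$$\frac1r\sum_m\xi(Z_m)\le a\,e(f,h)+b\bar\varepsilon_k+(a+b)\gamma. \tag{5}$$

Adding (3), (4) and (5), and taking a union bound over $k$, proves the theorem with $e(f,h)$ in place of $\eta$. The learner does not depend on $h$, so we may let $e(f,h)$ decrease to $\eta$. ■

## 4. Optimality of the General Bound

Two sources suffice for the lower bound. Fix $\mathcal X$, $P$ and $\mathcal H$. Consider the smallest worst-case expected error of any learner over all pairs $f_1,f_2$ satisfying

$$\inf_{h\in\mathcal H}e(f_1,h)\le\eta,\qquad e(f_1,f_2)\le\varepsilon. \tag{6}$$

The learner may know $P$, $\eta$ and $\varepsilon$, and may output any randomized model. Let $\mathcal M(\eta,\varepsilon;N,n_1,n_2)$ be the supremum of this minimax error over all $\mathcal X$, $P$ and $\mathcal H$ with $|\mathcal H|\le N$.

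**Theorem 5** *For every loss $\ell$ and all $\eta,\varepsilon,N,n_1,n_2$,*

$$\mathcal M(\eta,\varepsilon;N,n_1,n_2)\ge\Phi_\ell(\eta,\varepsilon)-\frac12\sqrt{\frac{|\mathcal Y|^{n_1+1}}{N}}.$$

*If $|\mathcal Y|^{n_1}/N\to0$ and $(\ln N)/n_2\to0$, then $\mathcal M(\eta,\varepsilon;N,n_1,n_2)\to\Phi_\ell(\eta,\varepsilon)$.*

The limit describes the regime in which borrowing data matters: the target sample is too small for the class, while the other sample is large enough. The same argument gives the limit $\Phi_\ell(\eta,\varepsilon_k)$ for $K$ sources when $|\mathcal Y|^{n_{1:k-1}}/N\to0$ and $(\ln N)/n_{1:k}\to0$. For the lower bound, let the first $k-1$ sources equal the target and let all the others equal a single model.

The theorem also shows that validity is necessary in Theorem 3. If a test triple violates the $(a,b,c)$ inequality, then $\Phi_\ell(\eta,\varepsilon)\ge\rho(T)>a\eta+b\varepsilon+c$ at $\eta=\mathrm E\ell(T,U)$ and $\varepsilon=\mathrm E\ell(T,V)$.

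The following lemma allows some dependence between $U$ and $V$, which we will need in Section 6. Its proof uses the standard second moment method for mixtures (Ingster and Suslina, 2003). We write $p(\cdot\mid\cdot)$ for conditional probability mass functions.

**Lemma 6** *Let $W$ take finitely many values, and let $T,U,V$ be random labels with $\mathrm E\ell(T,U)\le\eta$ and $\mathrm E\ell(T,V)\le\varepsilon$. Put*

$$\rho(T\mid W)=\mathrm E\min_y\mathrm E[\ell(T,y)\mid W],\qquad \chi=\mathrm E\,\frac{p(V\mid U,W)}{p(V\mid W)}.$$

*Then*

$$\mathcal M(\eta,\varepsilon;N,n_1,n_2)\ge\rho(T\mid W)-\frac12\sqrt{\frac{|\mathcal Y|^{n_1+1}\chi^{n_2}}{N}} .$$

**Proof:** We begin with random labels and then pass to fixed functions. An input is $x=(w,u_1,\dots,u_N)$, where $w$ has the law of $W$ and, given $w$, the $u_i$ are independent with law $p(u\mid w)$. The hypotheses are $h_i(x)=u_i$.

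Consider $n_1+1$ independent target examples, the last of which is the test example, and $n_2$ independent source examples. Under the law $Q_i$, target labels are drawn from $p(t\mid u_i,w)$ and source labels from $p(v\mid u_i,w)$. Under $Q_0$, they are drawn from $p(t\mid w)$ and $p(v\mid w)$. Under $Q_0$ the test label is independent of everything else given its own $w$, so every learner has expected loss at least $\rho(T\mid W)$.

The likelihood ratio of $Q_i$ to $Q_0$ is

$$\Gamma_i=\prod_{\text{target examples}}\frac{p(t\mid u_i,w)}{p(t\mid w)}\ \prod_{\text{source examples}}\frac{p(v\mid u_i,w)}{p(v\mid w)}.$$

Under $Q_0$, given all the $w$'s and all the labels, $\Gamma_1,\dots,\Gamma_N$ are independent with mean 1. They are therefore uncorrelated. Each source factor has second moment $\chi$. Each target factor has second moment

$$\mathrm E\frac{p(T\mid U,W)}{p(T\mid W)}\le\mathrm E\frac1{p(T\mid W)}\le|\mathcal Y|.$$

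By Cauchy–Schwarz, the total variation distance between $Q_0$ and $\bar Q=\frac1N\sum_{i=1}^NQ_i$ is

$$\frac12\mathrm E_{Q_0}\Big|\frac1N\sum_i\Gamma_i-1\Big|\le\frac12\sqrt{\frac{|\mathcal Y|^{n_1+1}\chi^{n_2}}{N}}.$$

As the loss lies in $[0,1]$, the claimed lower bound holds for the expected loss under $\bar Q$.

Now append to each input an independent tag, uniform on $\{1,\dots,M\}$. Choose $i$ uniformly. Independently at each point of the enlarged input space, draw the values of $(f_1,f_2)$ from $p(t,v\mid u_i,w)$. As $M\to\infty$, the $n_1+n_2+1$ sampled tags are distinct with probability tending to 1. Given any distinct tags, the examples have law $\bar Q$.

Given $i$, the quantities $e(f_1,h_i)$ and $e(f_1,f_2)$ are weighted averages of independent variables in $[0,1]$, with weights at most $1/M$. Their means are $\mathrm E\ell(T,U)$ and $\mathrm E\ell(T,V)$, and their variances are at most $1/M$. Suppose each mean is either zero or strictly below its bound. Then (6) holds with probability tending to 1. For every learner, some pair satisfying (6) thus forces the claimed error, up to a term that vanishes as $M\to\infty$ uniformly over learners.

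In general, modify the law so that with probability $\tau>0$, $W$ takes a new value and $T=U=V$ is a fixed label. This multiplies both means and $\rho(T\mid W)$ by $1-\tau$, and replaces $\chi$ by $\tau+(1-\tau)\chi$. The previous case applies, and we let $\tau\to0$. ■

**Proof:** (Theorem 5) The vectors $(\mathrm E\ell(T,U),\mathrm E\ell(T,V),\rho(T))$ of test triples form a compact subset of $\mathbb R^3$ containing the origin. Let $\mathcal K$ be its convex hull, which is also compact. The smallest valid $c$ for given $a,b$ is $\max_{(A,E,R)\in\mathcal K}(R-aA-bE)$. By the minimax theorem,

$$\begin{aligned}\Phi_\ell(\eta,\varepsilon)&=\inf_{a,b\ge0}\ \max_{(A,E,R)\in\mathcal K}\big[R+a(\eta-A)+b(\varepsilon-E)\big]\\&=\max\{R:(A,E,R)\in\mathcal K,\ A\le\eta,\ E\le\varepsilon\}.\end{aligned} \tag{7}$$

A maximizer is a finite mixture of test triples. Let $W$ be the index of the component. Then $\rho(T\mid W)=\Phi_\ell(\eta,\varepsilon)$ and $\chi=1$, so Lemma 6 gives the lower bound.

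For the upper bound, fix any valid $(a,b,c)$. The learner of Theorem 3 does not depend on $\delta$. Integrating its tail bound with $k=2$ gives

$$\mathcal M\le a\eta+b\varepsilon+c+O\Big((1+a+b)\sqrt{(1+\ln N)/n_2}\Big).$$

Take the limit, and then the infimum over valid triples. ■

## 5. Application to Approximate Triangle Inequalities

We now return to the assumption behind (1). A loss obeys the *$\alpha$-triangle inequality*, for $\alpha\ge1$, if

$$\ell(y_1,y_2)\le\alpha\big(\ell(y_1,y_3)+\ell(y_3,y_2)\big)\quad\text{for all labels }y_1,y_2,y_3.$$

This is equivalent to the condition of Crammer et al. on $e$ over the class of all models.

**Theorem 7** *If $\ell$ is symmetric and obeys the $\alpha$-triangle inequality, then $(\alpha,2\alpha^2,0)$ and $(2\alpha^2,\alpha,0)$ are valid. Consequently*

$$\Phi_\ell(\eta,\varepsilon)\le\Lambda:=\alpha\max\{\eta,\varepsilon\}+2\alpha^2\min\{\eta,\varepsilon\}.$$

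*Whenever $\Lambda\le1$, the supremum of $\Phi_\ell(\eta,\varepsilon)$ over such losses equals $\Lambda$.*

The leading terms of (1) exceed $\Lambda$ by $\alpha^2(\varepsilon-\eta)$ when $\eta\le\varepsilon$, and by $(\alpha^2-\alpha)(\eta-\varepsilon)$ when $\eta\ge\varepsilon$. Only the smaller of the two errors needs a coefficient quadratic in $\alpha$.

**Proof:** Given a test triple, draw $U'$ with the law of $U$, independently of $(T,U,V)$. Since $U$ and $V$ are independent, $(U',V)$ has the same law as $(U,V)$. We can therefore draw $T'$ so that $(T',U',V)$ has the law of $(T,U,V)$. Two uses of the $\alpha$-triangle inequality give

$$\ell(T,U')\le\alpha\ell(T',U')+\alpha^2\big(\ell(T,V)+\ell(T',V)\big).$$

As $U'$ is independent of $T$,

$$\rho(T)\le\mathrm E\ell(T,U')\le\alpha\,\mathrm E\ell(T,U)+2\alpha^2\,\mathrm E\ell(T,V).$$

Exchanging $U$ and $V$ gives the other valid triple.

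For the converse, we may assume $\eta\le\varepsilon$ by the symmetry of $\Phi_\ell$. Take distinct labels $u_i$, $v_j$ and $t_{ij}$ for $1\le i,j\le r$. Define a symmetric loss on pairs of distinct labels as follows.

| Type | Pair | Loss |
|---|---|---|
| 1 | $u_i,\ t_{ij}$ | $\eta$ |
| 2 | $v_j,\ t_{ij}$ | $\varepsilon$ |
| 3 | $t_{ij},\ t_{ij'}$ | $2\alpha\eta$ |
| 4 | $u_i,\ v_j$, or $t_{ij},\ t_{i'j}$ | $\alpha(\eta+\varepsilon)$ |
| 5 | all others | $\Lambda$ |

All these values lie in $[\eta,\Lambda]$. A path through three distinct labels can violate the $\alpha$-triangle inequality only if its two steps sum to less than $\Lambda/\alpha=\varepsilon+2\alpha\eta$. This excludes any path with a step of type 4 or 5, since $\alpha(\eta+\varepsilon)+\eta\ge\varepsilon+2\alpha\eta$. It also excludes a path with one step each of types 2 and 3.

The remaining paths have types $(1,1)$, $(1,2)$, $(2,2)$, $(1,3)$ and $(3,3)$. Their endpoints have losses $2\alpha\eta$, $\alpha(\eta+\varepsilon)$, $\alpha(\eta+\varepsilon)$, $\eta$ and $2\alpha\eta$, respectively. Each is at most $\alpha$ times the sum of the steps.

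Let $I,J$ be independent uniform indices, and set $(T,U,V)=(t_{IJ},u_I,v_J)$. Then $\ell(T,U)=\eta$ and $\ell(T,V)=\varepsilon$. Any fixed label has loss $\Lambda$ against $T$ with probability at least $(1-1/r)^2$. Thus $\Phi_\ell(\eta,\varepsilon)\ge(1-1/r)^2\Lambda$, and we let $r\to\infty$. ■

## 6. Application to Classification

For the 0/1 loss, Theorem 7 gives $\eta+\varepsilon+\min\{\eta,\varepsilon\}$ and shows that no argument based only on the triangle inequality can do better. The exact answer involves

$$\phi(\eta,\varepsilon)=\frac{\eta+\varepsilon+\sqrt{\eta^2+6\eta\varepsilon+\varepsilon^2}}{2},$$

which is the larger root of $(\phi-\eta)(\phi-\varepsilon)=2\eta\varepsilon$. When $\eta,\varepsilon>0$, this equation shows that

$$\eta+\varepsilon<\phi(\eta,\varepsilon)<\eta+\varepsilon+\min\{\eta,\varepsilon\}.$$

### 6.1 The Exact Trade-off

**Lemma 8** *Let $\ell$ be the 0/1 loss on any finite label set. If $\kappa,\lambda\ge0$ and*

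$$\kappa+\lambda+2\sqrt{2\kappa\lambda}\ge1, \tag{8}$$

*then $(1+\kappa,1+\lambda,0)$ is valid.*

**Proof:** By exchanging $U$ and $V$, we may assume $\kappa\ge\lambda$. Let $v_y=\Pr[V=y]$, and name the labels so that $v_0$ is largest. Define a distribution $q$ by

$$q_y=\min\Big\{v_y,\ \frac{\kappa v_y}{v_0-v_y}\Big\}\quad(y\ne0),\qquad q_0=1-\sum_{y\ne0}q_y,$$

where the fraction is infinite if $v_y=v_0$. Then $q_0\ge v_0\ge q_y$ for all $y\ne0$.

For labels $u,y$, the maximum over $t$ of

$$\ell(t,q)-(1+\kappa)\ell(t,u)-(1+\lambda)\ell(t,y)$$

is attained at some $t\in\{u,y\}$. It equals $1-q_u$ if $u=y$, and $-\min\{q_u+\lambda,\,q_y+\kappa\}$ otherwise. Since $\rho(T)\le\mathrm E\ell(T,q)$ and $V$ is independent of $U$, it suffices to show that for every $u$,

$$v_u(1-q_u)\le\sum_{y\ne u}v_y\min\{q_u+\lambda,\ q_y+\kappa\}. \tag{9}$$

For $u=0$, the left side is $\sum_{y\ne0}v_0q_y$. The definition of $q$ gives both $v_0q_y\le v_yq_0$ and $v_0q_y\le v_y(q_y+\kappa)$, so (9) holds term by term.

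Now let $u\ne0$. We may assume $v_u>0$. Put $s=v_0+v_u\le1$ and $p=v_u/s\le1/2$, so that $q_u=\min\{sp,\ \kappa p/(1-2p)\}$. The term $y=0$ in (9) equals $v_0(q_u+\lambda)$. The remaining terms sum to at least $(1-s)\min\{q_u+\lambda,\kappa\}$. Substituting each entry of this minimum and rearranging, we see that it suffices to prove both

$$v_u\le q_u+\lambda(1-v_u)\qquad\text{and}\qquad p\le q_u+\lambda(1-p)+\kappa\frac{1-s}{s}. \tag{10}$$

Suppose first that $q_u=\kappa p/(1-2p)$. The arithmetic–geometric mean inequality and (8) give

$$q_u+\lambda(1-p)=p\Big(\kappa+\lambda+\kappa\frac{2p}{1-2p}+\lambda\frac{1-2p}{p}\Big)\ge p.$$

This implies both parts of (10), because $v_u\le p$.

Suppose instead that $q_u=sp=v_u$. The first part of (10) is immediate. As $p\le1/2$, the second follows from

$$(1-s)(1-2\kappa/s)\le\lambda.$$

If $2\kappa\ge1$, the left side is nonpositive. Otherwise it equals $1+2\kappa-s-2\kappa/s\le(1-\sqrt{2\kappa})^2$. This is at most $\lambda$, since (8) implies $\sqrt{2\kappa}+\sqrt\lambda\ge1$. ■

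The two ends of the boundary of (8) give the earlier coefficients $(1,2)$ and $(2,1)$. Its symmetric point gives the leading term

$$\frac{1+\sqrt2}{2}\,(\eta+\bar\varepsilon_k),$$

which a learner can attain without knowing either error. The next theorem shows that this constant, about $1.207$, is optimal.

**Theorem 9** *Let $\ell$ be the 0/1 loss on at least two labels. Then $\Phi_\ell(\eta,\varepsilon)\le\phi(\eta,\varepsilon)$, with equality whenever $\phi(\eta,\varepsilon)\le1/2$. For exactly two labels, $\Phi_\ell=\min\{\phi,1/2\}$.*

**Proof:** The case $\eta=\varepsilon=0$ is immediate from Lemma 8. Otherwise let $S=\sqrt{\eta^2+6\eta\varepsilon+\varepsilon^2}$ and

$$\kappa=\frac{\eta+3\varepsilon-S}{2S}\ge0,\qquad\lambda=\frac{3\eta+\varepsilon-S}{2S}\ge0. \tag{11}$$

Using $(\eta+3\varepsilon)(3\eta+\varepsilon)=S^2+2(\eta+\varepsilon)^2$, we find

$$1-\kappa-\lambda=\frac{2(S-\eta-\varepsilon)}{S}=2\sqrt{2\kappa\lambda},\qquad(1+\kappa)\eta+(1+\lambda)\varepsilon=\phi(\eta,\varepsilon).$$

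Lemma 8 gives the upper bound.

For the lower bound, let $\phi(\eta,\varepsilon)\le\theta\le1/2$. With probability $1-2\theta$, set $W=U=V=0$. Otherwise set $W=1$, with the following joint probabilities:

$$\begin{array}{c|cc}W=1&V=0&V=1\\\hline U=0&\theta&\eta\\U=1&\varepsilon&\theta-\eta-\varepsilon\end{array} \tag{12}$$

Let $T=\max\{U,V\}$. Then $\Pr[T\ne U]=\eta$, $\Pr[T\ne V]=\varepsilon$ and $\rho(T\mid W)=\theta$. At $\theta=\phi(\eta,\varepsilon)$ the determinant of (12) vanishes, so $U$ and $V$ are independent given $W$. By (7), $\Phi_\ell\ge\phi$.

For two labels, $(0,0,1/2)$ is valid. If $\phi(\eta,\varepsilon)>1/2$, scale $(\eta,\varepsilon)$ down until $\phi=1/2$ and use the monotonicity of $\Phi_\ell$. ■

### 6.2 The Rate of Convergence

For binary classification, the same construction shows that the estimation term also has the right order.

**Theorem 10** *Let $\ell$ be the 0/1 loss on $\{-1,1\}$. A learner given any upper bound $\eta$ on the approximation error can ensure that, with probability at least $1-\delta$, for all $k$,*

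$$e(f,\hat g_k)\le\phi(\eta,\bar\varepsilon_k)+2\hat R_{n_{1:k}}(\mathcal H)+8\sqrt{\frac{\ln(3K/\delta)}{n_{1:k}}}.$$

*Conversely, let $\eta,\varepsilon>0$, let $d\ge4(n_1+1)$ be an integer, and put $\zeta=\frac12\sqrt{\eta\varepsilon d/n_2}$. If $\phi(\eta,\varepsilon)+\zeta\le1/2$, then*

$$\mathcal M(\eta,\varepsilon;2^d,n_1,n_2)\ge\phi(\eta,\varepsilon)+\zeta-2^{-d/4}.$$

A class of size $2^d$ has VC dimension at most $d$, and every class of VC dimension $d$ has $\hat R_n=O(\sqrt{d/n})$ (see Bartlett and Mendelson, 2002). Fix $\eta,\varepsilon>0$ with $\phi(\eta,\varepsilon)<1/2$, and suppose $4\max\{n_1+1,\log_2n_2\}\le d=o(n_2)$. The worst-case minimax error over classes of VC dimension at most $d$ is then

$$\phi(\eta,\varepsilon)+\Theta\big(\sqrt{d/n_2}\big).$$

**Proof:** For the upper bound, apply Theorem 3 with the coefficients (11) at $\varepsilon=\bar\varepsilon_k$, or with $(1,2,0)$ if $\eta=\bar\varepsilon_k=0$. Here $a\le2$, $a+b\le3$ and $L=1/2$.

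For the lower bound, write $\phi=\phi(\eta,\varepsilon)$ and use (12), with the two labels renamed, at $\theta=\phi+\zeta$. The $\chi^2$ divergence of a $2\times2$ table from the product of its marginals is its squared determinant divided by the product of its four row and column sums. The determinant of (12) is $(\theta-\phi)(\theta+\eta\varepsilon/\phi)$, and $\eta\varepsilon/\phi\le\min\{\eta,\varepsilon\}$. Therefore

$$\chi-1=2\theta\,\frac{\zeta^2(\theta+\eta\varepsilon/\phi)^2}{(\theta^2-\eta^2)(\theta^2-\varepsilon^2)}\le\frac{\zeta^2}{(\theta-\eta)(\theta-\varepsilon)}\le\frac{\zeta^2}{2\eta\varepsilon}=\frac d{8n_2}.$$

Thus $\chi^{n_2}\le e^{d/8}\le2^{d/4}$. Since also $2^{n_1+1}\le2^{d/4}$, Lemma 6 gives the claim. ■

## 7. Application to Regression

For the absolute loss on a finite set $\mathcal Y\subset[0,1]$, we have

$$|t-y|=\int_0^1\big|\mathbf 1[t>s]-\mathbf 1[y>s]\big|\,ds.$$

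If $y\in\mathcal Y$ is a median of $T$, then $\mathbf 1[y>s]$ is a most likely value of $\mathbf 1[T>s]$ for every $s$. Applying Lemma 8 at each threshold and integrating shows that the same coefficients are valid. If $0,1\in\mathcal Y$, the example (12) applies as well. So $\Phi_\ell=\phi$ whenever $\phi\le1/2$.

For the squared loss, we use the normalization of Crammer et al. Their Theorem 12 has leading terms $4\eta+6\bar\varepsilon_k$.

**Theorem 11** *Let all models take values in $[-B,B]$, and let $e$, $\eta$ and the disparities be measured in squared loss. For any $\tau>0$, there is a learner such that, with probability at least $1-\delta$, for all $k$,*

$$e(f,\hat g_k)\le\eta+\bar\varepsilon_k+8B\hat R_{n_{1:k}}(\mathcal H)+24B^2\sqrt{\frac{\ln(3K/\delta)}{n_{1:k}}}+\tau .$$

*If $\sqrt\eta+\sqrt\varepsilon\le B$, the worst-case minimax error with two sources and $|\mathcal H|\le N$ is at least $\eta+\varepsilon-2B^2\sqrt{8^{n_1+1}/N}$.*

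The leading terms of this upper bound can also be derived from the Pythagorean inequality for least squares over the convex hull of $\mathcal H$. We include the case to show that the general theory recovers them and proves them optimal.

**Proof:** Let $T_0,U_0,V_0$ be the centered versions of a test triple. Since $\mathrm E\,U_0V_0=0$,

$$\mathrm E(T_0-U_0)^2+\mathrm E(T_0-V_0)^2-\mathrm ET_0^2=\mathrm E(T_0-U_0-V_0)^2\ge0.$$

Hence $\mathrm{Var}(T)\le\mathrm E(T-U)^2+\mathrm E(T-V)^2$.

Round all labels and models to a grid of mesh $\omega$ in $[-B,B]$. On the grid, the loss $(t-y)^2/(4B^2)$ is $(1/B)$-Lipschitz. Predicting the grid point nearest $\mathrm ET$ shows that $(1,1,\omega^2/(4B^2))$ is valid. Apply Theorem 3 and multiply by $4B^2$. Rounding changes each squared loss by $O(B\omega)$ and the Rademacher complexity by at most $2\omega$, so a small enough $\omega$ gives the upper bound.

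For the lower bound, take $U=\pm\sqrt\varepsilon$ and $V=\pm\sqrt\eta$ with independent uniform signs, and let $T=U+V$. These use at most eight labels. We have $\mathrm E(T-U)^2=\eta$ and $\mathrm E(T-V)^2=\varepsilon$, and every constant prediction has loss at least $\mathrm{Var}(T)=\eta+\varepsilon$. The proof of Lemma 6 applies unchanged to predictions anywhere in $[-B,B]$, and rescaling by $4B^2$ gives the claim. ■

## 8. Choosing the Coefficients from Data

The best coefficients depend on $\eta$, which is usually unknown. They can be chosen with a small held-out target sample, whose size need not grow with the complexity of $\mathcal H$.

**Theorem 12** *Let $\mathcal V$ be a finite set of valid triples. Run the learner of Theorem 3 for every $k$ and every member of $\mathcal V$. Let $\hat g$ be the resulting model with the smallest average loss on $n_0$ further independent target examples. With probability at least $1-\delta$,*

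$$e(f,\hat g)\le\min_{k,\ (a,b,c)\in\mathcal V}\left\{a\eta+b\bar\varepsilon_k+c+2aC_k+2(1+a+b)\sqrt{\frac{\ln(6K|\mathcal V|/\delta)}{n_{1:k}}}\right\}+\sqrt{\frac{2\ln(4K|\mathcal V|/\delta)}{n_0}}.$$

**Proof:** Apply Theorem 3 to each triple with confidence parameter $\delta/(2|\mathcal V|)$, and condition on the at most $K|\mathcal V|$ resulting models. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ every held-out loss is within $\sqrt{\ln(4K|\mathcal V|/\delta)/(2n_0)}$ of its expectation. Selecting the smallest costs at most twice this amount. ■

Under an $\alpha$-triangle inequality, the two triples of Theorem 7 suffice. For classification, take all pairs $(\kappa,\lambda)\in\{0,1/n_0,\dots,1\}^2$ that satisfy (8). Rounding (11) upward preserves (8), so one of these pairs has leading terms at most $\phi(\eta,\bar\varepsilon_k)+2/n_0$.

The lower bound of Theorem 5 remains in force as long as $|\mathcal Y|^{n_0+n_1}/N\to0$. Thus, with $n_0$ tending to infinity slowly, a single classification procedure attains the limiting minimax error simultaneously for all $\eta$ and $\varepsilon$ with $\phi(\eta,\varepsilon)\le1/2$.

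## Appendix A. Proof of Lemma 4

The argument is an instance of approachability (Blackwell, 1956), carried out with the symmetrization and relaxation methods of Rakhlin et al. (2011, 2012). Throughout, $h$ ranges over the finite set $\mathcal H_{|\mathbf x}$, and $h_i$ is its $i$th coordinate. Define

$$\psi(q,u,y)=\max_{t\in\mathcal Y}\big\{\ell(t,q)-a\ell(t,u)-b\ell(t,y)\big\}-c,$$

which is convex and continuous in $q$. It suffices to find a rule such that, for every label sequence,

$$\max_h\sum_{i=1}^m\psi(q_i,h_i,y_i)\le amC(\mathbf x). \tag{13}$$

**A response to each label distribution.** We claim that for every $\nu\in\Delta(\mathcal Y)$ there is $q^\nu\in\Delta(\mathcal Y)$ with

$$\mathrm E_{y\sim\nu}\,\psi(q^\nu,u,y)\le0\quad\text{for all }u\in\mathcal Y. \tag{14}$$

Consider the finite game in which the minimizer picks a label $z$, and the maximizer picks a label $u$ and a map $\pi:\mathcal Y\to\mathcal Y$. The payoff is

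$$\mathrm E_{y\sim\nu}\big[\ell(\pi(y),z)-a\ell(\pi(y),u)-b\ell(\pi(y),y)\big]-c .$$

A mixed strategy of the maximizer is a random pair $(U,\pi)$. With an independent $V\sim\nu$, it defines the test triple $(\pi(V),U,V)$. By validity, some $z$ makes the expected payoff nonpositive. The minimax theorem then gives a distribution $q^\nu$ with nonpositive payoff against every $(u,\pi)$. Maximizing over $\pi$ gives (14).

**The rule.** Let $\mathcal G$ be the set of functions $\varphi(u)=\psi(q,u,y)-\psi(q,u,y')$, as $q,y,y'$ vary. These functions are uniformly bounded and satisfy

$$|\varphi(u)-\varphi(u')|\le2a\max_t|\ell(t,u)-\ell(t,u')|. \tag{15}$$

For $G:\mathcal H_{|\mathbf x}\to\mathbb R$, define potentials backward by

$$F_m(G)=\max_hG(h),\qquad F_{i-1}(G)=\sup_{\varphi\in\mathcal G}\mathrm E_\sigma F_i\big(G+\sigma\varphi(h_i)\big).$$

Here $\sigma$ is a uniform sign, and expressions containing $h_i$ inside $F_i$ denote functions of $h$. By induction, each $F_i$ is finite, convex and nondecreasing, and $F_i(G+w)=F_i(G)+w$ for constants $w$. In particular, each $F_i$ is continuous.

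The map $(q,\nu)\mapsto\mathrm E_{y\sim\nu}F_i(G+\psi(q,h_i,y))$ is continuous, convex in $q$ and linear in $\nu$, so the minimax theorem applies to it. With $y,y'$ drawn independently from $\nu$,

$$\begin{aligned}\min_q\max_yF_i\big(G+\psi(q,h_i,y)\big)&=\max_\nu\min_q\mathrm E_yF_i\big(G+\psi(q,h_i,y)\big)\\&\le\sup_\nu\mathrm E_yF_i\big(G+\psi(q^\nu,h_i,y)-\mathrm E_{y'}\psi(q^\nu,h_i,y')\big)\\&\le\sup_\nu\mathrm E_{y,y'}F_i\big(G+\psi(q^\nu,h_i,y)-\psi(q^\nu,h_i,y')\big)\\&\le F_{i-1}(G).\end{aligned}$$

The second line uses (14) and monotonicity, and the third uses Jensen's inequality. The last holds because exchanging $y$ and $y'$ reverses the sign of the difference.

At step $i$, the rule takes $G(h)=\sum_{j<i}\psi(q_j,h_j,y_j)$ and chooses a minimizing $q_i$ on the left. The potential never increases, so the left side of (13) is at most $F_0(0)$.

**The growth function bound.** For $s>0$, we show by backward induction that

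$$F_i(G)\le\frac1s\ln\sum_he^{sG(h)}+\frac{(m-i)sa^2}{2}.$$

This is clear for $i=m$. Adding a constant to $\varphi$ does not change $\mathrm E_\sigma F_i(G+\sigma\varphi(h_i))$, so by (15) we may assume $|\varphi|\le a$. The inductive step follows from concavity of the logarithm and $\mathrm E_\sigma e^{s\sigma\varphi(h_i)}\le e^{s^2a^2/2}$. Optimizing over $s$ gives $F_0(0)\le a\sqrt{2m\ln|\mathcal H_{|\mathbf x}|}$.

**The Rademacher bound.** In the Lipschitz case, (15) shows that every $\varphi\in\mathcal G$ is $2aL$-Lipschitz. We use the usual contraction argument to show that

$$F_i(G)\le\mathrm E\max_h\Big[G(h)+2aL\sum_{j>i}\sigma_jh_j\Big].$$

Again this is clear for $i=m$. For the inductive step, fix $\varphi$ and the signs $\sigma_j$ with $j>i$, and let $G'(h)$ be the expression in brackets. Then

$$\begin{aligned}\mathrm E_\sigma\max_h\big[G'(h)+\sigma\varphi(h_i)\big]&=\tfrac12\max_{h,h'}\big[G'(h)+G'(h')+\varphi(h_i)-\varphi(h_i')\big]\\&\le\tfrac12\max_{h,h'}\big[G'(h)+G'(h')+2aL|h_i-h_i'|\big]\\&=\mathrm E_\sigma\max_h\big[G'(h)+2aL\sigma h_i\big].\end{aligned}$$

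The last equality holds because exchanging $h$ and $h'$ removes the absolute value. Averaging over the later signs and taking the supremum over $\varphi$ completes the step. Hence $F_0(0)\le aLm\hat R_m(\mathcal H)$, and the two bounds together prove (13). ■
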